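\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{property}{Property}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ep}{\epsilon}
\newcommand{\CC}{\mathcal{C}}

\title{How Many Edges Does It Take to Measure Homophily?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A homophily measure should be comparable across graphs with different numbers of classes. Mironov and Prokhorenkova express this goal through seven properties and construct \emph{unbiased homophily}, which has all of them. However, the baseline in these properties is defined by expected edge frequencies, while a graph has finitely many edges. We ask how many edges a graph with $m$ classes needs before a measure reports the homophily of the model that generated it. Unbiased homophily needs $\Theta(m^2)$ edges; with fewer, it rates a random graph as fully heterophilic. We construct a measure with all seven properties that needs only $O(m\log m)$ edges, and we prove that no such measure improves on this bound even by an iterated logarithm. Finally, we show that any polynomial saving over $m^2$ comes at the same price. If a measure with the seven properties can be estimated, by any method, from $O(m^{2-\delta})$ edges, then for every $\sigma>0$ a fraction $m^{-1+\sigma}$ of extra heterophilic edges can move it from its baseline to its minimum.
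\end{abstract}

\section{Introduction}

In many graphs, every node belongs to a class, and one wants to know whether edges prefer to stay within classes. This preference is called \emph{homophily}. The number of classes depends on the data and on the level of detail. Papers can be labeled by a handful of disciplines or by thousands of venues, and people by their country or by their employer. In the second case of each pair, most pairs of classes may share no edge at all.

A \emph{homophily measure} summarizes the preference by one number. Platonov et al.~\cite{platonov} proposed judging such measures by a list of properties, chosen so that values can be compared between datasets. Mironov and Prokhorenkova~\cite{mp} extended the list to seven properties and found a measure satisfying all of them, called unbiased homophily. The property that protects against bias is \emph{constant baseline}. It prescribes the value of the measure on the \emph{expected} edge frequencies of a random graph. When there are many classes, the observed frequencies can be far from the expected ones, and the property says nothing about them.

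This leads to our question: \emph{how many edges does a measure with the seven properties need in order to work on a graph with $m$ classes?} For unbiased homophily, the answer is $\Theta(m^2)$. We show that the properties do not force this. We construct \emph{density homophily}, which has all seven of them and needs $O(m\log m)$ edges. We also prove a lower bound for all measures with these properties, which matches up to an arbitrarily often iterated logarithm. Thus, linearly many edges are never enough.

We then ask what is lost by going below $m^2$. Unbiased homophily hardly changes when a small fraction of heterophilic edges is added, whereas density homophily only tolerates a fraction of about $1/m$. One might expect a range of compromises between the two. We prove that, in terms of powers of $m$, there are none. A measure that tolerates polynomially more than $1/m$ needs $m^{2-o(1)}$ edges, even if arbitrary bias corrections are allowed.

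In short, the seven properties leave exactly two optimal combinations of exponents: quadratically many edges with constant tolerance, and nearly linearly many edges with tolerance about $1/m$.

\section{Background on Homophily Measures}\label{sec:background}

We follow the framework of~\cite{mp}. Consider an undirected graph with $m\ge2$ classes and $n$ \emph{edges}; the number of nodes plays no role. An edge is \emph{homophilic} if its ends are in the same class and \emph{heterophilic} otherwise. In the \emph{normalized class adjacency matrix} $C$, the entry $c_{ii}$ is the fraction of edges inside class $i$, and $c_{ij}=c_{ji}$ is half the fraction of edges between classes $i\ne j$. We write $a_i=\sum_j c_{ij}$ and $t=\sum_i c_{ii}$.

Let $\CC_m$ be the set of symmetric non-negative $m\times m$ matrices whose entries sum to one, except for the diagonal matrix units $E_{ii}$. A measure $h$ is a real function on $\bigcup_m\CC_m$. We extend it to positive multiples of these matrices by scale invariance, which also covers weighted graphs. The seven properties are as follows.
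\begin{itemize}
\item \textbf{Continuity:} $h$ is continuous on each $\CC_m$.
\item \textbf{Maximal agreement:} $h\le R_{max}$, with equality exactly when $t=1$.
\item \textbf{Minimal agreement:} $h\ge R_{min}$, with equality exactly when $t=0$.
\item \textbf{Constant baseline:} $h(aa^\top)=R_{base}$ for all $aa^\top\in\CC_m$.
\item \textbf{Monotonicity:} $h$ strictly increases when homophilic weight is added (if $t<1$) or heterophilic weight is removed (if $t>0$ and the result is in the domain).
\item \textbf{Empty class tolerance:} appending a zero row and column does not change $h$.
\item \textbf{Class symmetry:} renaming the classes does not change $h$.
\end{itemize}
We call $h$ \emph{proper} if it has all seven properties and $(R_{min},R_{base},R_{max})=(-1,0,1)$. This normalization is achieved by an increasing piecewise linear map, which changes all errors below by at most a constant factor.

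\textbf{Adjusted homophily}~\cite{newman,platonov} is $h_{adj}=(t-\sum_i a_i^2)/(1-\sum_i a_i^2)$. It lacks minimal agreement and monotonicity.

\textbf{Unbiased homophily}~\cite{mp} is
\begin{equation}\label{eq:unb}
h_{unb}^\alpha=\frac{S^2-1}{S^2+1-2t}+\alpha\min(S,1),\qquad S=\sum_i\sqrt{c_{ii}}.
\end{equation}
The first term lies in $[-1,1]$. For $\alpha>0$ the measure has all seven properties, with $R_{min}=-1$, $R_{base}=\alpha$, $R_{max}=1+\alpha$. The version recommended for practice is $h_{unb}=h_{unb}^0$.

Several earlier works concern finite samples. G\"osgens et al.~\cite{gosgens} separate an exact constant baseline from one evaluated at the expected matrix, in the context of classification measures. Apollonio et al.~\cite{apollonio} assess homophily by standardizing edge counts under a null model. The small-sample bias of segregation indices is studied in~\cite{allen,dhault}. Closest to our question, Acharya et al.~\cite{acharya} show that estimating the R\'enyi entropy of order $1/2$, which is a function of $\sum_i\sqrt{p_i}$, on $m$ symbols takes $m^{2-o(1)}$ samples, and that the empirical estimator needs $\Theta(m^2)$. In these estimation results, the quantity of interest is fixed in advance. Here we optimize over the measure itself, subject only to the seven properties. We are not aware of earlier bounds of this kind.

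\section{Bias of Unbiased Homophily on Sparse Graphs}\label{sec:bias}

Let $J$ be the all-ones matrix. The matrix $J/m^2$ describes $m$ equal classes and edges that ignore the labels, so $h_{unb}(J/m^2)=0$. Now draw an actual graph of this kind with $m=1000$ classes and $n=10^5$ edges. It has about $100$ homophilic edges, mostly in different classes. Hence $S\approx0.31$, and~\eqref{eq:unb} gives $h_{unb}\approx-0.83$. The graph is rated as strongly heterophilic, although it is random and an average class meets $200$ edges.

The reason is that $S$ needs homophilic edges in most of the classes, and an average class receives only $n/m^2$ of them. The datasets examined in~\cite{mp} all have $n>80m^2$, so they are not in this regime. Still, the example shows that constant baseline does not rule out a bias that depends on the number of classes.

\section{Desirable Properties for Graphs with Many Classes}\label{sec:properties}

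An \emph{$n$-edge sample} from $C$ consists of $n$ independent edges, each having end classes $(i,j)$ with probability $c_{ij}$. We denote its normalized class adjacency matrix by $\hat C$. This describes edges drawn uniformly from a large graph with matrix $C$. It also describes the Poisson degree-corrected block model~\cite{karrer}, conditioned on having $n$ edges. If $\hat C=E_{ii}$, we set $h(\hat C)=0$.

Both fully homophilic and baseline matrices come arbitrarily close to $E_{ii}$, so no uniform guarantee is possible there. We therefore call $C$ \emph{admissible} if $c_{ii}\le1/2$ for all $i$. The class sizes are otherwise arbitrary.

\begin{property}
\emph{Stability under sampling} requires that a graph have nearly the same homophily as its model. Let $n_h(m,\ep)$ be the least $n_0$ such that
\[
\E\,|h(\hat C)-h(C)|\le\ep\quad\text{for all $n\ge n_0$ and all admissible $C\in\CC_m$.}
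\]
\end{property}

One may also try to correct the bias of $h(\hat C)$. Let $n_h^*(m,\ep)$ be the least $n$ for which \emph{some} function of an $n$-edge sample estimates $h(C)$ with expected absolute error at most $\ep$, for all admissible $C\in\CC_m$. Then $n_h^*\le n_h$.

\paragraph{Example} A proper measure equals $0$ on $J/m^2$ and $-1$ on its off-diagonal part. Samples from the two can be coupled to agree with probability at least $1-n/m$. Hence $n_h^*(m,\ep)=\Omega(m)$ for each $\ep<1/2$.

\begin{property}
\emph{Robustness} requires that a few extra heterophilic edges have little effect. The \emph{tolerance} $\beta_h(m,\ep)$ is the supremum of all $\beta_0\le1$ such that
\[
|h(C+\beta H)-h(C)|\le\ep
\]
for all $0\le\beta\le\beta_0$, all admissible $C\in\CC_m$, and all $H\in\CC_m$ with zero diagonal.
\end{property}

\paragraph{Example} Suppose that a faulty data source adds many edges between two particular classes, amounting to $0.1\%$ of the graph. If $\beta_h(m,\ep)>0.001$, the reported homophily moves by at most $\ep$. We do not ask the same for changes to homophilic edges, since the previous example shows that deleting a fraction $1/m$ of the edges can change any proper measure by one.

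\medskip
In asymptotic statements, $m\to\infty$ and the other parameters are fixed. The following is proved in Appendix~\ref{app:unb}. Its first part is a variant of the known behavior of empirical power sums~\cite{acharya}.

\begin{proposition}\label{prop:unb}
Let $h=h_{unb}^\alpha$ with $\alpha\ge0$, and let $0<\ep<1$. Then $n_h(m,\ep)=\Theta(m^2)$, and for samples of $n=o(m^2)$ edges from $J/m^2$ we have $h(\hat C)\to-1$ in probability. Also, $\beta_h(m,\ep)\ge\ep/(8+\alpha)$.
\end{proposition}

\section{Homophily Measure Needing $O(m\log m)$ Edges}\label{sec:measure}

For a set $A$ of classes, put $c(A)=\sum_{i,j\in A}c_{ij}$. Let $\lambda$ be the largest eigenvalue of $C$, and let
\[
d=\max_{A\ne\emptyset}\frac{c(A)}{|A|}
\]
be its \emph{maximum density}. For a finite list $x$ of non-negative numbers, sorted as $x_{(1)}\ge x_{(2)}\ge\dots$, let $\langle x\rangle=\sum_k2^{-k}x_{(k)}$. This is an ordered weighted sum in the style of Yager~\cite{yager}. We apply it to the pairwise differences used in~\cite{mp}:
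\[
p=\big\langle(\sqrt{c_{ii}c_{jj}}-c_{ij})_+:i<j\big\rangle,\qquad
q=\big\langle(c_{ij}-\sqrt{c_{ii}c_{jj}})_+:i<j\big\rangle,
\]
where $x_+=\max(x,0)$. For $0<\alpha\le1$, we define \emph{density homophily} as
\begin{equation}\label{eq:den}
h_{den}^\alpha=\frac{P}{P+1-t}-\frac{N}{N+t},\qquad
P=(t-\lambda)_++\alpha p,\quad N=(d-t)_++\alpha q.
\end{equation}

\paragraph{Interpretation} For a baseline matrix $aa^\top$ we have $d\le t=\lambda$. So $t>\lambda$ is evidence of homophily and $t<d$ is evidence of heterophily. Without the $\alpha$-terms, the measure equals $(t-\lambda)/(1-\lambda)$ in the first case and $t/d-1$ in the second. These expressions depend on the total number of homophilic edges and do not require them to appear in most classes. The $\alpha$-terms make monotonicity strict and decide the value when $d\le t\le\lambda$.

If all classes have the same total degree, then $d=\lambda=1/m$ and $p,q\le1/m$. In this case $h_{den}^\alpha$ is within $\alpha$ of $h_{adj}$ when $t\ge1/m$, and within $\alpha$ of $mt-1$ when $t\le1/m$. This is the two-sided normalization of Coleman~\cite{coleman}.

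\paragraph{Theoretical guarantees} We prove the next two theorems in Appendices~\ref{app:proper} and~\ref{app:upper}.

\begin{theorem}\label{thm:proper}
For every $0<\alpha\le1$, the measure $h_{den}^\alpha$ is proper.
\end{theorem}

\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ such that, for $h=h_{den}^\alpha$ and all $m\ge2$, $0<\ep<1$,
\[
n_h(m,\ep)\le K\,\frac{m\log(m/\ep)}{\ep^2},\qquad \beta_h(m,\ep)\ge\frac{\ep}{8m}.
\]
\end{theorem}

\paragraph{Computing density homophily} Finding $d$ is a weighted densest subgraph problem on the $m$ classes, which is solved in polynomial time by maximum flows~\cite{goldberg}. The other terms need one eigenvalue computation and sorting.

\section{Lower Bounds for All Proper Measures}\label{sec:lower}

\subsection{The Logarithm Cannot Be Removed}

Write $\log^{(k)}$ for the $k$-fold iterated logarithm, so that $\log^{(1)}=\log$.

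\begin{theorem}\label{thm:log}
Let $h$ be proper, $k\ge1$, and $0<\ep<1/(2k+1)$. Then
\[
n_h(m,\ep)\ne O\!\left(\frac{m\log m}{\log^{(k)}m}\right).
\]
Moreover, if $n_h(m,\ep)=O(m(\log m)^b)$ for some constant $b$, then $n_h(m,\ep)\cdot\dfrac{\log^{(k)}m}{m\log m}\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:log}. Its idea is that a sample is again a graph, so stability can be applied to it repeatedly. We start from $J/m^2$ and resample several times. A few pairs of classes then collect almost $\log m$ edges each, by the effect that produces the fullest bin when balls are thrown at random~\cite{gonnet}. Each of these pairs outweighs all the homophilic edges together. We delete the other heterophilic edges, which cannot lower $h$. Few classes remain, so a much smaller sample must now suffice. After several such reductions, the sample has no homophilic edge. Thus $h$ has gone from $0$ to $-1$ in $2k+1$ steps that each lose at most about $\ep$.

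Empty class tolerance is essential here. The other six properties can be satisfied with $O(m)$ edges, as we show at the end of Appendix~\ref{app:upper}. So the logarithm is a cost of using a single measure for all numbers of classes.

\subsection{Few Edges or Robustness}

Let $B_m=aa^\top$, where $a$ is the probability vector with $a_i\propto i^{-1/2}$, $1\le i\le m$. Let $H_{12}=(E_{12}+E_{21})/2$ represent edges between the first two classes. Every proper measure has $h(B_m)=0$.

\begin{theorem}\label{thm:dichotomy}
Let $h$ be proper and $\delta>0$. Suppose that $n_h^*(m,\ep)=O(m^{2-\delta})$ for every $\ep>0$. Then, for every $\sigma>0$,
\[
h\big(B_m+m^{-1+\sigma}H_{12}\big)\to-1.
\]
In particular, $\beta_h(m,1/2)\le m^{-1+o(1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:dichotomy}. With $r$ classes and a subquadratic sample, no estimator can tell whether the homophilic edges are spread over all the classes or over polynomially fewer. So we may concentrate them, delete most heterophilic edges, and repeat with a smaller $r$. The class sizes $i^{-1/2}$ keep enough heterophilic weight at every scale for this to continue.

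Theorem~\ref{thm:dichotomy} applies to density homophily, so its tolerance is $m^{-1+o(1)}$. The theorem also gives unbiased homophily an optimality property: its exponent $2$ is the best possible among robust proper measures, with or without bias correction. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\caption{Measures with all seven properties; the lower bounds refer to sufficiently small $\ep$}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
 & edges needed & tolerance\\
\midrule
$h_{unb}^\alpha$ & $\Theta(m^2)$ & $\Omega(1)$\\
$h_{den}^\alpha$ & $O(m\log m)$ & $m^{-1+o(1)}$\\
\midrule
any measure & not $O(m\log m/\log^{(k)}m)$ & ---\\
any measure with tolerance $\ge m^{-1+\sigma}$ & not $O(m^{2-\delta})$ & ---\\
\bottomrule
\end{tabular}
\end{table}

\section{Synthetic Examples}

\paragraph{Example 1.} Sample $\lceil m^{3/2}\rceil$ edges from $J/m^2$. The labels are irrelevant, so the desired value is $0$. In probability, $h_{den}^\alpha\to0$ by Theorem~\ref{thm:upper}, while $h_{unb}\to-1$ by Proposition~\ref{prop:unb}.

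\paragraph{Example 2.} Take $J/m^2+m^{-1/2}H_{12}$, which differs from a baseline matrix by a vanishing fraction of edges. Here $h_{unb}\to0$ by Proposition~\ref{prop:unb}. On the other hand, $P=0$ and $d/t\ge\sqrt m/2$, so $h_{den}^\alpha\to-1$.

\medskip
Each measure handles one of the examples. By Theorem~\ref{thm:dichotomy}, no proper measure is uniformly protected against both kinds of failure.

\section{Conclusion}

We have determined, up to an iterated logarithm, how many edges are needed by the best measure with the seven properties of~\cite{mp}. The answer is about $m\log m$, and it rises to $m^{2-o(1)}$ as soon as the measure has to withstand a fraction $m^{-1+\sigma}$ of extra heterophilic edges. This supports using unbiased homophily when the number of edges is well above $m^2$. On much sparser graphs, density homophily remains accurate, and its sensitivity to a few heavily connected classes is unavoidable.

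Two finer questions remain. We do not know whether some proper measure has $n_h(m,\ep)=o(m\log m)$ for every $\ep$. Also, Theorem~\ref{thm:log} concerns the value of the measure on the observed graph; for arbitrary estimators, our bounds leave a gap between $m$ and $m\log m$.

\begin{thebibliography}{99}
\small
\bibitem{platonov} O.~Platonov, D.~Kuznedelev, A.~Babenko, L.~Prokhorenkova. Characterizing graph datasets for node classification: homophily-heterophily dichotomy and beyond. \emph{NeurIPS}, 2023.
\bibitem{mp} M.~Mironov, L.~Prokhorenkova. Revisiting graph homophily measures. \emph{Learning on Graphs Conference}, 2024. arXiv:2412.09663.
\bibitem{newman} M.~E.~J. Newman. Mixing patterns in networks. \emph{Physical Review E} 67, 2003.
\bibitem{gosgens} M.~G\"osgens, A.~Zhiyanov, A.~Tikhonov, L.~Prokhorenkova. Good classification measures and how to find them. \emph{NeurIPS}, 2021.
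\bibitem{apollonio} N.~Apollonio, P.~G. Franciosa, D.~Santoni. A novel method for assessing and measuring homophily in networks through second-order statistics. arXiv:2107.10037.
\bibitem{allen} R.~Allen, S.~Burgess, R.~Davidson, F.~Windmeijer. More reliable inference for the dissimilarity index of segregation. \emph{Econometrics Journal} 18, 2015.
\bibitem{dhault} X.~D'Haultf{\oe}uille, R.~Rathelot. Measuring segregation on small units: a partial identification analysis. \emph{Quantitative Economics} 8, 2017.
\bibitem{acharya} J.~Acharya, A.~Orlitsky, A.~T. Suresh, H.~Tyagi. Estimating R\'enyi entropy of discrete distributions. \emph{IEEE Transactions on Information Theory} 63, 2017.
\bibitem{karrer} B.~Karrer, M.~E.~J. Newman. Stochastic blockmodels and community structure in networks. \emph{Physical Review E} 83, 2011.
\bibitem{yager} R.~R. Yager. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. \emph{IEEE Transactions on Systems, Man, and Cybernetics} 18, 1988.
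\bibitem{coleman} J.~S. Coleman. Relational analysis: the study of social organizations with survey methods. \emph{Human Organization} 17, 1958.
\bibitem{goldberg} A.~V. Goldberg. Finding a maximum density subgraph. Technical report, UC Berkeley, 1984.
\bibitem{gonnet} G.~H. Gonnet. Expected length of the longest probe sequence in hash code searching. \emph{Journal of the ACM} 28, 1981.
\bibitem{okamoto} M.~Okamoto. Some inequalities relating to the partial sum of binomial probabilities. \emph{Annals of the Institute of Statistical Mathematics} 10, 1959.
\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem{lns} O.~Lepski, A.~Nemirovski, V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 1999.
\bibitem{rrss} S.~Raskhodnikova, D.~Ron, A.~Shpilka, A.~Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM Journal on Computing} 39, 2009.
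\bibitem{wuyang} Y.~Wu, P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} 62, 2016.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:unb}}\label{app:unb}

Let $C$ be admissible. Then $t\le S/\sqrt2$, so the denominator $Q=S^2+1-2t$ is at least $(1+S^2)/4$. For any $C'\in\CC_m$, with primes marking its parameters,
\[
h_{unb}'-h_{unb}=\frac{(1-h_{unb}')(S'^2-S^2)+2h_{unb}'(t'-t)}{Q}.
\]
Therefore
\begin{equation}\label{eq:unb-lip}
|h_{unb}'-h_{unb}|\le8\,\frac{|S'^2-S^2|+|t'-t|}{1+S^2}.
\end{equation}

\paragraph{Upper bound} Put $\Delta=|S'-S|$. If $\Delta\le1$, then $|S'^2-S^2|\le2\Delta(1+S^2)$. So the left side of~\eqref{eq:unb-lip} is at most $16\Delta+8|t'-t|$, and this is trivially true for $\Delta>1$ as well. The $\alpha$-term changes by at most $\alpha\Delta$.

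Now take $C'=\hat C$. For $c_{ii}>0$ we have
\[
\E\big|\sqrt{\hat c_{ii}}-\sqrt{c_{ii}}\big|\le\E|\hat c_{ii}-c_{ii}|/\sqrt{c_{ii}}\le n^{-1/2},
\]
and classes with $c_{ii}=0$ contribute nothing. Hence $\E\Delta\le m/\sqrt n$. Also $\E|\hat t-t|\le n^{-1/2}$, and $\hat C$ is a matrix unit with probability $\sum_ic_{ii}^n\le2^{1-n}$. The expected error is thus $O(m/\sqrt n)$.

\paragraph{Lower bound} Let $C=J/m^2$. The numbers $n\hat c_{ii}$ are integers, so $\sqrt{n\hat c_{ii}}\le n\hat c_{ii}$ and $\E\hat S\le\sqrt n/m$. If $n=o(m^2)$, then $\hat S$ and $\hat t\le\hat S^2$ tend to zero in probability, and $h(\hat C)\to-1$. Since $h(C)=\alpha\ge0$, the ratio $n_h(m,\ep)/m^2$ cannot tend to zero along any subsequence.

\paragraph{Tolerance} For $C'=(C+\beta H)/(1+\beta)$ we have $S'^2=S^2/(1+\beta)$ and $t'=t/(1+\beta)$. So the right side of~\eqref{eq:unb-lip} is at most $8\beta$, and the $\alpha$-term changes by at most $\alpha\beta$. \qed

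\section{Proof of Theorem~\ref{thm:proper}}\label{app:proper}

The function $\langle x\rangle$ is symmetric, ignores appended zeros, and is $1$-Lipschitz in the maximum norm. It strictly increases if no entry decreases and some entry increases. Testing $C$ on indicator vectors and bounding $\lambda$ by the largest row sum gives
\[
1/m\le d\le\lambda\le\max_ia_i\le(1+\max_ic_{ii})/2<1.
\]
Consequently,
\begin{equation}\label{eq:denoms}
P+1-t\ge1-\lambda>0,\qquad N+t\ge\max(d,t)\ge1/m.
\end{equation}
So $h=h_{den}^\alpha$ is well defined, and both fractions in~\eqref{eq:den} lie in $[0,1]$.

\paragraph{Continuity, empty class tolerance, class symmetry} Each of $t,\lambda,d,p,q$ has these three properties, and the denominators are positive.

\paragraph{Maximal agreement} If $t<1$, the first fraction is below $1$, so $h<1$. If $t=1$, the first fraction is $1$ and $N=0$.

\paragraph{Minimal agreement} If $t>0$, the second fraction is below $1$, so $h>-1$. If $t=0$, the second fraction is $1$ and $P=0$.

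\paragraph{Constant baseline} For $C=aa^\top$ we have $d\le\lambda=\sum_ia_i^2=t$ and $p=q=0$. Hence $P=N=0$.

\paragraph{Monotonicity} We drop the normalization and let $u$ be the sum of the off-diagonal entries. All of $t,u,P,N$ are homogeneous of degree one, so
\begin{equation}\label{eq:homog}
h=\frac{P}{P+u}-\frac{N}{N+t}
\end{equation}
holds for unnormalized matrices too.

First, let $u>0$ and increase $c_{ii}$ by $\eta>0$. Then $t$ grows by $\eta$, while $\lambda$ and $d$ grow by at most $\eta$. So $P$ does not decrease, $N$ does not increase, and $u$ is unchanged. If $N>0$ initially, the second fraction strictly decreases. If $N=0$ initially, then $c_{jk}\le\sqrt{c_{jj}c_{kk}}$ for all pairs. Since $u>0$, at least two diagonal entries are positive, so $c_{jj}>0$ for some $j\ne i$. The entry for $\{i,j\}$ in the list defining $p$ strictly increases, and hence so does the first fraction.

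Second, let $t>0$ and decrease $c_{ij}=c_{ji}$, where $i\ne j$. Then $\lambda$ and $d$ do not increase. So $P$ does not decrease, $N$ does not increase, $t$ is unchanged, and $u$ strictly decreases. If initially $c_{ij}>\sqrt{c_{ii}c_{jj}}$, then $q$ strictly decreases, and hence so does the second fraction. Otherwise $P>0$ after the change, and the first fraction strictly increases. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use two inequalities. First, for non-negative numbers with $x+y>0$ and $x'+y'>0$,
\begin{equation}\label{eq:frac}
\left|\frac{x'}{x'+y'}-\frac{x}{x+y}\right|\le\frac{|x'-x|+|y'-y|}{x+y}.
\end{equation}
Indeed, with $f=x'/(x'+y')$, the difference equals $((1-f)(x'-x)-f(y'-y))/(x+y)$. Second, if $X$ is binomial with parameters $n$ and $\pi$, then by~\cite{okamoto}
\begin{equation}\label{eq:okamoto}
\Prob\big(|\sqrt{X/n}-\sqrt\pi|>s\big)\le2e^{-ns^2}.
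\end{equation}
Let $C$ be admissible. Then $\lambda\le3/4$, so $P+1-t\ge1/4$ by~\eqref{eq:denoms}.

\paragraph{Concentration} Put $\gamma^2=\log(16m^2/\ep)/n$, and suppose that $n$ is large enough that $\gamma\sqrt m\le\ep/110$. This holds for all $n$ beyond a threshold of the stated order. Apply~\eqref{eq:okamoto} to $\hat c(A)$ with $s=\gamma\sqrt{|A|}$ for every nonempty $A$. Apply it also to $\hat t$ and to every $2\hat c_{ij}$, $i<j$, with $s=\gamma$. The total probability of failure is at most
\[
2\sum_{k\ge1}\Big(\frac{\ep}{16m}\Big)^k+\frac{\ep}{8m^2}+\frac{\ep}{16}<\frac\ep4.
\]
Outside this event, for all $i,j$,
\[
|\sqrt{\hat d}-\sqrt d|\le\gamma,\qquad|\sqrt{\hat t}-\sqrt t|\le\gamma,\qquad|\sqrt{\hat c_{ij}}-\sqrt{c_{ij}}|\le\gamma.
\]
In particular, $\hat c_{ii}<1$ for all $i$, so $\hat C\in\CC_m$.

\paragraph{The second fraction} Let $\zeta=N+t$, so that $\zeta\ge1/m\ge\gamma^2$. We have $t,d\le\zeta$. Also $c_{ij}\le d$ for all $i,j$, as is seen from $A=\{i,j\}$. Therefore each of $t$, $d$, $c_{ij}$ and $\sqrt{c_{ii}c_{jj}}$ changes by at most $2\gamma\sqrt\zeta+\gamma^2\le3\gamma\sqrt\zeta$. Hence $|\hat N-N|\le12\gamma\sqrt\zeta$. By~\eqref{eq:frac}, the second fraction changes by at most $15\gamma/\sqrt\zeta\le15\gamma\sqrt m$.

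\paragraph{The first fraction} In the Frobenius norm,
\[
|\hat\lambda-\lambda|^2\le\|\hat C-C\|_F^2\le\gamma^2\sum_{i,j}\big(\sqrt{\hat c_{ij}}+\sqrt{c_{ij}}\big)^2\le4\gamma^2.
\]
Also $|\hat t-t|\le2\gamma$ and $|\hat p-p|\le4\gamma$, so $|\hat P-P|\le8\gamma$. By~\eqref{eq:frac}, the first fraction changes by at most $40\gamma$.

The total change is at most $55\gamma\sqrt m\le\ep/2$. The failure event contributes at most $\ep/2$ to the expected error, which proves the bound on $n_h$.

\paragraph{Tolerance} We use~\eqref{eq:homog}. Adding $\beta H$ leaves the diagonal unchanged and changes each of $u,\lambda,d,c_{ij}$ by at most $\beta$. So $P$ and $N$ change by at most $2\beta$. By~\eqref{eq:frac}, $h$ changes by at most $12\beta+2m\beta\le8m\beta$. \qed

\paragraph{Dropping empty class tolerance} On $\CC_m$, consider
\[
f=\frac{(t-\lambda)_+}{1-\lambda}-(1-mt)_+.
\]
Its first term is the first fraction of~\eqref{eq:den} with $\alpha=0$. So $f$ is continuous, class-symmetric, weakly monotone and $[-1,1]$-valued. It equals $1$ if $t=1$ and $-1$ if $t=0$. It vanishes on $aa^\top$ because $\sum_ia_i^2\ge1/m$. Hence $(1-1/m)f+h_{den}^\alpha/m$ has the six remaining properties. Both $\E\|\hat C-C\|_F$ and $\E|\sqrt{\hat t}-\sqrt t|$ are at most $n^{-1/2}$, so the expected error of this measure on admissible matrices is $O(\sqrt{m/n}+1/m)$. Thus it needs $O(m)$ edges for fixed $\ep$.

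\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

We say that an event holds \emph{with high probability} (w.h.p.) if its probability is $1-o(1)$. This appendix and the next use the following three facts.
\begin{itemize}
\item[(F1)] If a random variable $X$ takes values in $[-1,1]$ and an event holds w.h.p., then some outcome in the event has $X\ge\E X-o(1)$.
\item[(F2)] Removing heterophilic weight, but not all of it, does not decrease $h$. This follows from monotonicity if $t>0$ and from minimal agreement if $t=0$.
\item[(F3)] A matrix with at most $r$ nonempty classes can be treated as an element of $\CC_r$, by empty class tolerance and class symmetry.
\end{itemize}

The first statement of the theorem follows from the second with $b=1$. So assume that $n_h(r,\ep)=O(r(\log r)^b)$ as $r\to\infty$, where we may take $b\ge1$. Write $\ell_j=\log^{(j)}m$. Suppose for a contradiction that, for some constant $B\ge1$ and infinitely many $m$,
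\[
n_h(m,\ep)\le n:=\lceil Bm\ell_1/\ell_k\rceil.
\]
All limits below are taken along these $m$. Note that $m\le n\le m^{1+o(1)}$. Every graph that we sample from has a vanishing fraction of homophilic edges, so it is admissible.

\paragraph{Creating heavy pairs} Put $\mu_0=1$ and $\mu_j=\lfloor\ell_1/\ell_{j+1}^2\rfloor$ for $1\le j\le k$. We construct graphs $G_0,\dots,G_k$, each with $m$ classes and $n$ edges, such that:
\begin{itemize}
\item[(a)] $h(G_j)\ge-(j+1)\ep-o(1)$;
\item[(b)] $G_j$ has at most $\ell_{k+1}^{\,j+1}\,n/m$ homophilic edges;
\item[(c)] at least $m^{1-o(1)}$ pairs of distinct classes are joined by $\mu_j$ or more edges each.
\end{itemize}
The graph $G_0$ will be an $n$-edge sample from $J/m^2$, and $G_j$ will be an $n$-edge sample from $G_{j-1}$. Sampling lowers the expected value of $h$ by at most $\ep$. By (F1), it is therefore enough to show that (b) and (c) hold w.h.p.

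Statement (b) follows from Markov's inequality, since $\ell_{k+1}\to\infty$. For (c), let $Z$ be the number of pairs of distinct classes that receive at least $\mu_j$ edges. If $j=0$, each pair does so with probability $1-(1-2/m^2)^n\ge1/m$, so $\E Z\ge(m-1)/2$. If $j\ge1$, a pair with at least $\mu_{j-1}$ edges in $G_{j-1}$ does so with probability at least
\[
\binom n{\mu_j}\Big(\frac{\mu_{j-1}}n\Big)^{\mu_j}\Big(1-\frac{\mu_{j-1}}n\Big)^n\ge\Big(\frac{\mu_{j-1}}{\mu_j}\Big)^{\mu_j}e^{-2\mu_{j-1}}=m^{-o(1)}.
\]
To verify the last equality, note that $\mu_{j-1}=o(\ell_1)$ and $\mu_1\log\mu_1\le\ell_1/\ell_2$. For $j\ge2$ we have $\mu_j/\mu_{j-1}\le2\ell_j^2$, so $\mu_j\log(\mu_j/\mu_{j-1})=O(\ell_1/\ell_{j+1})=o(\ell_1)$.

Thus $\E Z\ge m^{1-o(1)}$ for every $j$. Redrawing one edge changes $Z$ by at most one. The bounded differences inequality~\cite{mcdiarmid} gives
\[
\Prob(Z\le\E Z/2)\le\exp\big(-(\E Z)^2/(2n)\big)\to0,
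\]
which proves (c).

\paragraph{Reducing the number of classes} Call a quantity \emph{small} if it is $O(\ell_{k+1}^{\,c}/\ell_k)$ for some constant $c$. Since $\ell_{k+1}=\log\ell_k$, small quantities tend to zero. Put $r_j=\lceil\ell_j^{\,b}\rceil$ for $1\le j\le k+1$. We construct weighted graphs $F_1,\dots,F_k$ such that:
\begin{itemize}
\item[(d)] $h(F_j)\ge-(k+j)\ep-o(1)$;
\item[(e)] the heterophilic part of $F_j$ consists of $r_j$ pairs of classes, each of weight one;
\item[(f)] the homophilic weight $x_j$ of $F_j$ is small and lies in at most $r_j$ classes.
\end{itemize}
To obtain $F_1$, delete heterophilic edges from $G_k$ until exactly $r_1$ pairs remain, with $\mu_k$ edges each. Then divide all weights by $\mu_k$. By (b), $x_1=O(\ell_{k+1}^{\,k+3}/\ell_k)$ is small. In particular, $G_k$ has at most $\mu_k\le r_1$ homophilic edges, which gives (f). Statement (d) follows from (a) and (F2).

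The graph $F_j$ has at most $3r_j$ nonempty classes, and
\[
n_h(3r_j,\ep)=O\big(r_j\ell_{j+1}^{\,b}\big)=O(r_jr_{j+1}).
\]
Take a sample of $Dr_jr_{j+1}$ edges from $F_j$, where $D\ge4$ is a sufficiently large integer constant. By (F3), the expected value of $h$ on this sample is at least $h(F_j)-\ep$. The expected number of homophilic edges in it is at most $Dr_{j+1}x_j$.

Suppose that $j<k$. Each of the $r_j$ pairs receives a binomial number of edges with mean at least $2r_{j+1}$. By Chebyshev's inequality, this number is below $r_{j+1}$ with probability $o(1)$. So w.h.p.\ at least $r_j/2\ge r_{j+1}$ pairs receive $r_{j+1}$ or more edges. Also, w.h.p.\ there are at most $\ell_{k+1}Dr_{j+1}x_j\le r_{j+1}$ homophilic edges. Choose an outcome with these two features by (F1). Keep its homophilic edges and $r_{j+1}$ pairs with exactly $r_{j+1}$ edges each, and divide all weights by $r_{j+1}$. The result is $F_{j+1}$, with $x_{j+1}\le D\ell_{k+1}x_j$ small.

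Finally, let $j=k$. The quantity $Dr_{k+1}x_k$ is small, so w.h.p.\ the sample from $F_k$ has no homophilic edge and its homophily is $-1$. Therefore
\[
-1+o(1)\ge h(F_k)-\ep\ge-(2k+1)\ep-o(1).
\]
This contradicts $\ep<1/(2k+1)$. \qed

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}

We use the method of priors with matching moments~\cite{lns,rrss,wuyang}. In the version we need, one of the priors never goes below a given value, which lets us combine it with monotonicity.

\begin{lemma}\label{lem:moments}
For every integer $D\ge1$ there is a constant $K_D$ with the following property. Let $0<z\le\theta/2$. Then there are random variables $U\in\{z,\theta,2\theta,\dots,D\theta\}$ and $V\in\{0,\theta,2\theta,\dots,D\theta\}$ such that $\Prob(V\ne0)\le K_Dz/\theta$ and, whenever $0<\nu\theta\le1$, the mixed Poisson laws $\mathrm{Poi}(\nu U)$ and $\mathrm{Poi}(\nu V)$ are at total variation distance at most $K_D(z/\theta)(\nu\theta)^{D+1}$.
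\end{lemma}

\begin{proof}
By scaling, let $\theta=1$. To each of the $D+2$ points $s\in\{0,z,1,\dots,D\}$ assign the divided difference coefficient $\omega_s=\prod_{s'\ne s}(s-s')^{-1}$. Then $\sum_s\omega_ss^e=0$ for $e=0,\dots,D$. The coefficients $\omega_0$ and $\omega_z$ have opposite signs. Moreover, $|\omega_0|=1/(zD!)$, and $|\omega_s|\le2$ for $s\ge1$.

The positive and negative parts of $\omega$ have the same mass, which is at least $|\omega_0|$. Normalize them to probability laws. Let $U$ have the law containing $z$, and let $V$ have the law containing $0$. Their moments agree up to order $D$, and each of $\Prob(U\ge1)$ and $\Prob(V\ge1)$ is at most $2D\cdot D!\,z$. Hence, for every $e\ge1$, both $\E U^e$ and $\E V^e$ are at most $(1+2D\cdot D!)\,zD^e$.

Now expand
\[
\Prob(\mathrm{Poi}(\nu s)=i)=\sum_{e\ge i}\frac{(-1)^{e-i}(\nu s)^e}{i!\,(e-i)!}.
\]
Averaging over $s$ and summing over $i$, we bound the total variation distance by
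\[
\sum_{e>D}\frac{(2\nu)^e}{e!}\,|\E U^e-\E V^e|\le(1+2D\cdot D!)\,\exp(2D)\,z\nu^{D+1}.\qedhere
\]
\end{proof}

\paragraph{Setup} We may assume that $\delta<1$ and, by (F2), that $\sigma<1$. Let
\[
L=\Big(\sum_{i\le m}i^{-1/2}\Big)^2\big(B_m+m^{-1+\sigma}H_{12}\big).
\]
The scaling factor is $\Theta(m)$. So $L$ has entries $(ij)^{-1/2}$, with an extra weight $\Theta(m^\sigma)$ on the pair $\{1,2\}$. Its trace is $O(\log m)$. For $2\le r\le m$, let $W_r$ be the off-diagonal part of $L$ restricted to the first $r$ classes. The sum of its entries is
\[
y(r)=\Theta(r+m^\sigma).
\]
Put $\rho_j=(1-\delta/2)^{j-1}$ and $r_j=\lceil m^{\rho_j}\rceil$. Let $k$ be the first index with $\rho_k\le\sigma/2$. It depends only on $\delta$ and $\sigma$.

Fix $\ep>0$. We construct matrices $L_1=L,L_2,\dots,L_k$ such that:
\begin{itemize}
\item[(a)] the off-diagonal part of $L_j$ is $W_{r_j}$;
\item[(b)] the diagonal of $L_j$ has at most $r_j$ nonzero entries, and their sum is $O((\log m)^j)$;
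\item[(c)] $h(L_j)\ge h(L)-2(j-1)\ep-o(1)$.
\end{itemize}
By (a) and (b), $L_j$ has at most $2r_j$ nonempty classes. By assumption, there is an estimator for $2r_j$ classes with expected error at most $\ep$ that uses $n_j=\Theta(r_j^{2-\delta})$ edges. We may assume that its values lie in $[-1,1]$.

\paragraph{Concentrating the homophilic weight} Let $j<k$. Denote the diagonal entries of $L_j$ by $z_i$ and their sum by $x$. Set
\[
\nu=\frac{2n_j}{y(r_j)}=O(r_j^{1-\delta}),\qquad\theta=\frac{(\log m)^{j+1}}{r_{j+1}}.
\]
Since $r_{j+1}=\Theta(r_j^{1-\delta/2})$, we have
\[
x/\theta=o(r_{j+1}),\qquad\nu\theta\le m^{-\rho_j\delta/2+o(1)}.
\]
Fix an integer $D\ge1$ with $(D+1)\rho_j\delta/2>1$. For each $i$ with $0<z_i\le\theta/2$, take $U_i$ and $V_i$ from Lemma~\ref{lem:moments} with $z=z_i$, independently over $i$. For the other $i$, put $U_i=V_i=z_i$. Define
\[
L_U=W_{r_j}+\mathrm{diag}(U),\qquad L_V=W_{r_j}+\mathrm{diag}(V).
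\]
All outcomes are supported on the nonempty classes of $L_j$. They are admissible after normalization, because each diagonal entry is at most $\max(x,D\theta)=o(y(r_j))$. Since $U_i\ge z_i$ always, monotonicity gives $h(L_U)\ge h(L_j)$.

Consider the following experiment, applied to $L_U$ or to $L_V$. Every class, and every pair of distinct classes, independently receives a Poisson number of edges whose mean is $\nu$ times its weight. Here the weight of a pair is the sum of its two matrix entries. The total number of edges is Poisson with mean at least $2n_j$, so it is at least $n_j$ w.h.p., uniformly over the outcomes of $U$ and $V$. Given this total, the edges in random order are an independent sample from the normalized matrix. Apply the estimator to the first $n_j$ edges, and output $0$ if there are fewer. The expected output is within $\ep+o(1)$ of $\E h(L_U)$ in the first case, and of $\E h(L_V)$ in the second.

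In the two cases, the heterophilic counts have the same law and are independent of the homophilic counts. The homophilic counts are independent across classes. By Lemma~\ref{lem:moments}, the two experiments are therefore at total variation distance at most
\[
K_D(x/\theta)(\nu\theta)^{D+1}\le m^{1-(D+1)\rho_j\delta/2+o(1)}=o(1).
\]
It follows that
\[
\E h(L_V)\ge\E h(L_U)-2\ep-o(1)\ge h(L_j)-2\ep-o(1).
\]

At most $2x/\theta$ of the $z_i$ exceed $\theta/2$. So the expected number of nonzero $V_i$ is at most $(2+K_D)x/\theta=o(r_{j+1})$. Also $\E\sum_iV_i\le(1+DK_D)x$. By Markov's inequality, w.h.p.\ at most $r_{j+1}$ of the $V_i$ are nonzero and $\sum_iV_i\le x\log m$. Choose such an outcome by (F1), and replace $W_{r_j}$ with $W_{r_{j+1}}$. By (F2), the resulting matrix $L_{j+1}$ satisfies (a)--(c).

\paragraph{The last step} We have $n_k=O(m^{\sigma-\sigma\delta/2})$ and $y(r_k)=\Omega(m^\sigma)$. So an $n_k$-edge sample from $L_k$ contains a homophilic edge with probability
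\[
O\big(m^{-\sigma\delta/2}(\log m)^k\big)=o(1).
\]
Conditioned on containing none, it is a sample from $W_{r_k}$, and $h(W_{r_k})=-1$. Both matrices are admissible, so the estimator has expected error at most $\ep$ on each. Hence $h(L_k)\le-1+2\ep+o(1)$. Together with (c), this gives
\[
\limsup_{m\to\infty}h(L)\le-1+2k\ep.
\]
Since $k$ does not depend on $\ep$, we conclude that $h(L)\to-1$.

Finally, $B_m$ is admissible for large $m$ and $h(B_m)=0$. Thus, for every $\sigma>0$, we have $\beta_h(m,1/2)\le m^{-1+\sigma}$ for all sufficiently large $m$. \qed

\end{document}
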